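# Two Articles per User: The Limits of a Non-Adaptive Privacy Attack on Aggregate Views

Claude

*Autonomous unpublished manuscript*

A platform that stores only view counts can still learn what each user likes, because it decides who sees what. Su and Lu [2021] showed that when a proportion $\epsilon$ of $n$ users is interested in a topic, about $\sqrt{\epsilon(1-\epsilon)}\,n$ articles suffice, with $O(1)$ articles per user and linear-time inference. This upper bound leaves open what a prescribed number of articles per user can achieve. With one article per user, every user needs an article of their own. We study two articles per user, the first case in which articles can be shared.

We assume independent preferences, a fixed $\epsilon$, and pushes chosen before any count is seen. We prove a lower bound on the number of articles that holds for every such push algorithm and every inference algorithm. It gives the exact phase transition whenever the average audience of an article is an integer $D\ge4$, and it is within 2% of the optimal ratio for every $\epsilon$. We also show that a linear-time algorithm approaches the optimal ratio for every $\epsilon$.

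The designs that meet the bound put almost every article on a triangle. At each integer audience $D\geq4$, they have a strictly larger threshold than any locally tree-like design with two articles per user.

## 1. PROBLEM FORMULATION

There are $n$ users with independent preferences $p_i\in\{0,1\}$, where $\Pr(p_i=1)=\epsilon\in(0,1)$. Article $a=1,\dots,m$ is pushed to a set $I(a)$ of users, and the provider observes $r_a=\sum_{i\in I(a)}p_i$. We write $r=Ap$.

A *two-push design* is a choice of the sets $I(a)$, independent of $p$, in which each user receives at most two articles. Let $\beta_2^*$ be the infimum of $\limsup m/n$ over sequences of two-push designs for which some inference algorithm finds $p$ with probability tending to 1.

### 1.1 Formulation as a Graph Problem

Regard an article as a vertex, and a user with two articles as an edge. The interested users form a random subgraph, and $r$ is its degree sequence. We are asking how large the average degree $2n/m$ can be if a random subgraph is determined by its degrees.

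A *trail* is a walk with no repeated edge. It *alternates* if consecutive edges have different preferences. Flipping the preferences along an alternating trail changes $r$ only at its ends. If the trail is closed and has even length, $r$ does not change at all.

## 2. CONTRIBUTIONS

Our upper and lower bounds use the same structure.

DEFINITION 1. **Cell graph.** *A cell graph is a graph whose vertices are partitioned into cells. Each cell is a single vertex or the vertex set of a designated odd cycle. Edges of the designated cycles are inner. All other edges are outer, and each joins two different cells. The quotient is the multigraph obtained by contracting the cells.*

The attack has two parts:

1. A push algorithm given by a cell graph with bounded degrees and bounded cells. Users outside the graph each get a private article.
2. An inference algorithm, *cell message passing*. A cell lists the 0/1 assignments to its incident users that agree with its counts and with the values already resolved. It resolves every user on which these assignments agree, and passes the value to that user's other cell, if there is one.

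The algorithm never resolves a user incorrectly. A cell is revisited only when one of its users is resolved, so the running time is $O(n)$.

Put $\theta=\sqrt{\epsilon(1-\epsilon)}\in(0,1/2]$ and
$$D_0(\theta)=1+\frac1\theta,\qquad D_\triangle(\theta)=1+\frac1\theta+\frac{\theta^2(1+2\theta)}{(1+\theta)(1+\theta+\theta^2)}.$$

THEOREM 1. **Optimal Ratio.** *For every fixed $\epsilon\in(0,1)$,*
$$\frac{2}{D_\triangle(\theta)}\ \le\ \beta_2^*\ \le\ \frac{2}{D_\triangle(\theta)-\theta(1-\theta)/4}.$$
*The lower bound is an equality whenever $D_\triangle(\theta)$ is an integer. Moreover, for every $\beta<2/D_\triangle(\theta)$ there is $c>0$ such that, for large $n$, every two-push design with $m\le\beta n$ and every estimate $\hat p$ computed from $r$ satisfy*
$$\Pr(\hat p\text{ has at most }cn\text{ errors})\le e^{-cn}.\tag{1}$$

Since $D_\triangle\ge D_\triangle(1/2)=67/21$, the two bounds differ by a factor of at most $1072/1051<1.02$.

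THEOREM 2. **Achievability.** *For every $\epsilon\in(0,1)$ and $\beta>\beta_2^*$, there are two-push designs, with $m\le\beta n$ for large $n$, on which cell message passing finds $p$ in $O(n)$ time with probability tending to 1.*

THEOREM 3. **Phase Transition.** *Fix an integer $D\ge4$, and let $\epsilon_D\in(0,1/2)$ be the solution of $D_\triangle(\theta)=D$, that is, of*
$$(D-3)(\theta+\theta^4)+2(D-2)(\theta^2+\theta^3)=1.$$
*Consider two-push designs with $m/n\to2/D$.*

*(i) If $\epsilon<\epsilon_D$, cell message passing finds $p$ with probability tending to 1 on a suitable design whose cells are triangles.*

*(ii) If $\epsilon_D<\epsilon\le1/2$, every design and every estimate satisfy (1) for some $c>0$ and all large $n$.*

Call user $i$ *pinned* if $z_i=p_i$ for every real $z\in[0,1]^n$ with $Az=r$. Propagating lower and upper bounds, as in Counter Braids [Lu et al. 2008], can certify only pinned users. The same holds for the peeling decoder of [Mashauri et al. 2023].

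THEOREM 4. **Necessity of Odd Cycles and Integrality.** *Consider two-push designs with $\limsup m/n<2/D_0(\theta)$.*

*(i) If they have $o(n)$ cycles of each fixed odd length, every estimate satisfies (1) for some $c>0$ and all large $n$.*

*(ii) With no assumption on cycles, the expected number of unpinned users is $\Omega(n)$.*

*Conversely, for each integer $D$ with $3\le D<D_0(\theta)$, there are two-push designs with $m/n\to2/D$ and girth tending to infinity in which all users are pinned with probability tending to 1.*

The resulting thresholds in $\epsilon$ are as follows.

| Audience $D$ | Ratio $m/n$ | Best threshold with few short odd cycles, or by pinning | Best threshold $\epsilon_D$ |
|---|---|---|---|
| 4 | 1/2 | 0.1273 | 0.1382 |
| 5 | 2/5 | 0.0670 | 0.0692 |
| 6 | 1/3 | 0.0417 | 0.0424 |

At $\epsilon=1/2$, either restriction in Theorem 4 forces a ratio of at least $2/3$, whereas $0.626<\beta_2^*<0.640$. We do not obtain a closed form for $\beta_2^*$ when $D_\triangle(\theta)$ is not an integer.

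### Comparison to [Su and Lu 2021] and Quantitative Group Testing

The lower bound also constrains designs with larger degrees. Revealing every user who has three or more articles leaves a two-push design. So any successful design has at most $mD_\triangle/2+o(n)$ users with two or fewer articles. Since $\theta D_\triangle(\theta)/2\le67/84$, at Su and Lu's ratio $\theta$ more than a fifth of the users must receive at least three articles, whatever the inference algorithm.

Dense designs allow almost exact recovery with $m=o(n)$ [Tan et al. 2024]. For sparse designs, [Mashauri et al. 2023] compute peeling thresholds of particular ensembles, including spatially coupled ones. The general converse we know of for fixed $\epsilon$ is the counting bound $\sum_aH(r_a)\ge H(p)-o(n)$. At $D=4$ it does not exclude even $\epsilon=1/2$, while the true threshold is $0.1382$.

### Comparison to Cycle Codes and Planted Factors

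The condition $\theta(D-1)<1$ behind $D_0$ is the analogue of the stability condition for LDPC codes [Richardson and Urbanke 2008]. Decreusefond and Zémor [1997] used percolation to bound the thresholds of cycle codes, and Zémor [2001] showed that iterative and optimal decoding agree asymptotically for those codes. For integer counts, odd cycles change the answer. A walk that enters a triangle, circles it and returns along the same edge would change one user twice, which is impossible for a bit. This parity effect is familiar from coin weighing [Söderberg and Shapiro 1963].

Alternating cycles also govern planted matchings [Ding et al. 2023] and planted $k$-factors [Gaudio et al. 2025]. Those converses close long cycles using the randomness of the host graph. Our graph is arbitrary, so we flip many open trails and compare the entropy of the trails with that of their ends. Lemma 1 is a weighted relative of the irregular Moore bound [Alon et al. 2002].

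## 3. ALTERNATING ROUTES

Put $t=1+\theta^3$ and $\sigma=(1+\theta)(1+\theta+\theta^2)$. Then
$$D_\triangle(\theta)=2+\frac{t+1/\theta}{\sigma}.$$
This form shows that $D_\triangle$ is continuous and strictly decreasing on $(0,1/2]$.

An *arc* of a cell graph is a directed outer edge, and $\bar e$ is the reverse of the arc $e$. For vertices $u,v$ of one cell, define the *links* from $u$ to $v$:

- In a single-vertex cell, the only link is the empty trail.
- In a cycle with $u\ne v$, the links are the two paths along the cycle.
- In a cycle with $u=v$, they are the empty trail and the full cycle, taken in one fixed direction.

Let $T(u,v)=\sum_W\theta^{|W|}$, summed over the links. An arc $f$ *follows* $e$ if $f\neq\bar e$ and the tail $v$ of $f$ is in the same cell as the head $u$ of $e$. In that case set $M(e,f)=\theta T(u,v)$, and otherwise set $M(e,f)=0$. All entries of $M$ are below 1. We write $M_\theta$ when the parameter matters, and $\rho(\cdot)$ for spectral radius.

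A *route* of length $|P|=k$ is a sequence $P=(e_0,\dots,e_k)$ of arcs, each following the previous one. Put $M(P)=\prod_iM(e_i,e_{i+1})$. The route is *open* if, for each $i$, some link $W_i$ makes $e_iW_ie_{i+1}$ alternate.

Suppose the edges of $P$ are distinct, and so are the $k$ cells it crosses. The two links in a cycle have opposite parity, so at most one choice of links alternates. A given trail with $q+1$ edges alternates with probability $\theta^q$ if $q$ is even, and $2\theta^{q+1}$ if $q$ is odd. Therefore
$$2\theta M(P)\le\Pr(P\text{ is open})\le M(P).\tag{2}$$

LEMMA 1. **Density Bound.** *A cell graph with $\rho(M_\theta)<1$ has average degree at most $D_\triangle(\theta)$. If all cells are single vertices, its average degree is at most $D_0(\theta)$.*

*Proof.* Let $\tau=t$ in the first case and $\tau=1$ in the second. Then $T(u,u)\le\tau$ and $\theta\tau<1$. The vector $X=\sum_{k\ge0}M^k\mathbf 1$ is positive and satisfies $X\ge MX$.

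Let $O_v$ be the sum of $X$ over the arcs with tail $v$, and let $S_u=\sum_vT(u,v)O_v$, summed over the cell of $u$. For an outer edge $uv$, put $a=X_{u\to v}/S_u$ and $b=X_{v\to u}/S_v$. From $X\ge MX$,
$$X_{v\to u}\ge\theta S_u(1-\tau a),\qquad X_{u\to v}\ge\theta S_v(1-\tau b).$$
We claim that
$$a+b\ge \frac{2\theta}{1+\theta\tau}.\tag{3}$$
This is clear if $a$ or $b$ is at least $1/\tau$. Otherwise, multiplying the two inequalities gives
$$(1-\theta^2\tau^2)ab\ge\theta^2(1-\tau(a+b)).$$
With $y=(a+b)/2$ and $ab\le y^2$, we get $y^2\ge\theta^2(1-\tau y)^2$, which implies (3).

Summing (3), twice the number of outer edges is at most $(\tau+1/\theta)\sum_vO_v/S_v$. Here we omit cells that meet no outer edge. A single-vertex cell contributes 1 to the sum, which proves the second statement.

On a cycle of length $\ell$ we have $T(u,u+j)=\theta^j+\theta^{\ell-j}$ for $0\le j\le\ell$. Substitution gives
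$$(1+\theta^2)S_v-\theta(S_{v-1}+S_{v+1})=(1-\theta^2)(1-\theta^\ell)O_v.$$
Since $S_{v+1}/S_v+S_v/S_{v+1}\ge2$, the cycle contributes
$$\sum_v\frac{O_v}{S_v}\le\frac{\ell(1-\theta)^2}{(1-\theta^2)(1-\theta^\ell)}\le\frac\ell\sigma.$$
Including inner edges, each cycle vertex accounts for at most $2+(t+1/\theta)/\sigma=D_\triangle$ of the total degree. Each single vertex accounts for at most $D_0+\theta^3$. This is at most $D_\triangle$, because $\theta\sigma\le1+2\theta$. ∎

## 4. PROOF OF THE LOWER BOUND

Write $\mathcal H=H(p\mid r)$, with natural logarithms. Adding an article, or splitting its audience among several articles, cannot increase $\mathcal H$. If we partition the users, $\mathcal H$ is at least the sum of its values on the parts, as we see by revealing each part's counts separately. In particular, deleting users cannot increase $\mathcal H$.

By subadditivity and concavity, a random vector $Y\in\{0,\pm1\}^N$ with $k$ nonzero entries in expectation satisfies
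$$H(Y)\le k\ln(2eN/k).\tag{4}$$

### 4.1 From Many Routes to Linear Entropy

LEMMA 2. **Small Entropy Forces Small Spectral Radius.** *Fix $\epsilon$, $K\ge2$, $\gamma>0$ and $\theta_1\in(0,\theta)$. There are $g\ge2$ and $c>0$ such that the following holds for large $n$. Suppose a cell graph has at most $n$ edges, degrees and cell sizes at most $K$, a quotient of girth greater than $g$, and $\mathcal H<cn$. Then deleting at most $\gamma n$ suitable outer edges makes $\rho(M_{\theta_1})<1$.*

*Proof.* Suppose no such deletion exists. Put $h=\frac12\ln(\theta/\theta_1)$. Since $M_\theta\ge e^{2h}M_{\theta_1}$ entrywise, $M=M_\theta$ has spectral radius at least $e^{2h}$ after any deletion of at most $\gamma n$ outer edges.

We take a large integer $L$ and set $g=2L+2$. Below, $C$ and all implied constants depend only on $\epsilon,K,\gamma,\theta_1$, and $C$ may change from line to line.

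*Step 1: a well-spread Markov chain on arcs.* A *flow* assigns $\pi(e,f)\ge0$ to each pair in which $f$ follows $e$, subject to
$$\pi(e):=\sum_f\pi(e,f)=\sum_f\pi(f,e).$$
Define
$$\Phi(\pi)=\sum_{e,f}\pi(e,f)\left[\ln\frac{M(e,f)\pi(e)}{\pi(e,f)}-2h\right].$$
This function is continuous and homogeneous, and it is superadditive by the log-sum inequality. Among flows with $\Phi\ge0$ and all $\pi(e)\le1$, choose one that maximizes $Z=\sum_e\pi(e)$.

We claim $Z\ge\gamma n$. If not, delete the fewer than $\gamma n$ edges that carry an arc with $\pi(e)=1$. The remaining matrix has an irreducible principal submatrix with Perron root $\lambda\ge e^{2h}$ and positive left and right eigenvectors $u,v$. On this submatrix, $\pi'(e,f)=u_eM(e,f)v_f$ is a flow. Its logarithmic term is $\ln\lambda+\ln v_e-\ln v_f$, and the last two terms cancel in the sum. Thus $\Phi(\pi')\ge0$, and adding a small multiple of $\pi'$ contradicts maximality.

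For a route $P=(e_0,\dots,e_k)$ whose steps all have positive flow, define
$$\nu(P)=\pi(e_0)\prod_{i<k}\frac{\pi(e_i,e_{i+1})}{\pi(e_i)},\qquad \xi(P)=\sum_{i<k}\left[\ln\frac{M(e_i,e_{i+1})\pi(e_i)}{\pi(e_i,e_{i+1})}-h\right].$$
Then $\nu/Z$ is the law of a stationary Markov chain. We call $\xi(P)$ the *gain*. Its mean is at least $h$ per step. The *weight* of $P$ is
$$\omega(P)=\frac{\nu(P)}{M(P)}=\pi(e_0)\,e^{-\xi(P)-h|P|}.\tag{5}$$

*Step 2: routes with controlled sub-routes.* Run the chain for $L$ steps and choose a sub-route of maximum gain. Let $J$ be its gain rounded up, so $\mathbb EJ\ge hL$. Some integer $j\ge hL/2$ has $\Pr(J=j)\ge j^{-3}$. Otherwise $\mathbb EJ\le hL/2+2$, which is less than $hL$ for large $L$.

By maximality, every prefix and suffix of the chosen sub-route has nonnegative gain. When $J=j$, its prefix gains therefore lie in $[0,j]$, and all its sub-routes have gain at least $-j$. It has at most $L^2$ possible positions.

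By stationarity, there is a family $\mathcal F$ of routes of one length $\ell\le L$, with $\nu(\mathcal F)\ge Z/(L^2j^3)$, whose members have gain above $j-1$ and no sub-route of gain below $-j$. By (5), for $P\in\mathcal F$ and every sub-route $Q$ of $P$,
$$\omega(P)\le\omega_0:=e^{1-j-h\ell},\qquad \omega(Q)\le e^j.\tag{6}$$

The row sums of $M$ are at most $K^2$, so (5) also gives $\nu(\mathcal F)\le ZK^{2\ell}e^{1-j}$. Hence $e^{j-1}\le L^2j^3K^{2\ell}$. Together with $j\ge hL/2$, this shows that $j=O(\ell)$ for large $L$. Consequently
$$j=\Theta(L),\qquad \ell=\Theta(L),\qquad \nu(\mathcal F)\ge n/(CL^5).\tag{7}$$

*Step 3: few overlaps.* By the girth assumption, the arcs of each $P\in\mathcal F$ touch $\ell+2$ distinct cells. Say that two routes *conflict* if they touch a common cell.

Suppose $P'\in\mathcal F$ conflicts with $P$. Let $Q$ be the shortest sub-route of $P'$ containing every arc of $P'$ that touches a cell of $P$. Because the girth exceeds $2L+2$, the first and last arcs of $Q$ determine it. For fixed $P$ there are thus at most $CL^2$ possible $Q$.

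The parts of $P'$ strictly before and after $Q$ touch no cell of $P$. They are open independently of $P$ and of each other. Every nonzero entry of $M$ is at least $\theta^K$, so (2) yields
$$\Pr(P'\text{ open}\mid P\text{ open})\le C\,M(P')/M(Q).$$
By stationarity, the routes $P'\in\mathcal F$ containing a given $Q$ have total $\nu$-mass at most $(\ell+1)\nu(Q)$. With (6), this gives
$$\sum_{P'\text{ conflicting with }P}\omega(P')\Pr(P'\text{ open}\mid P\text{ open})\le CL^3e^j=:\Gamma/2,$$
where we take $C\ge1$.

Call $P\in\mathcal F$ *good* if it is open and the open members of $\mathcal F$ conflicting with it, itself included, have total weight at most $\Gamma$. By Markov's inequality and (2), $\Pr(P\text{ good})\ge\theta M(P)$. The total weight $B$ of the good routes therefore satisfies $\mathbb EB\ge\theta\nu(\mathcal F)$.

*Step 4: flipping.* Given $p$, let $s=\lfloor B/(2\Gamma)\rfloor$. By (7), for fixed $L$ and large $n$,
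$$\bar s:=\mathbb Es\ge ne^{-j}/(CL^8).\tag{8}$$
Draw $s$ good routes in turn, each with probability proportional to its weight among those that conflict with no earlier draw. The available weight is always at least $B/2$. Flip $p$ along the $s$ corresponding alternating trails to obtain $p'$, and put $r'=Ap'$.

The trails are vertex-disjoint, so $p$ and $p'$ determine the routes up to order and direction. Given $p$, each value of $p'$ thus has probability at most
$$2^ss!\,(2\omega_0/B)^s\le(2\omega_0/\Gamma)^s.$$
It follows that
$$H(p'\mid p)\ge\bar s\,(2j+h\ell-2).\tag{9}$$

The vector $r'-r$ has $2s$ nonzero entries, each $\pm1$, among at most $2n$ non-isolated vertices. By (4) and (8),
$$H(r'-r)\le\bar s\,(2j+16\ln L+C).\tag{10}$$

Each flip changes the number of interested users by at most one. If $\mu$ is the law of $p$, then
$$H(p')\le-\mathbb E\ln\mu(p')\le H(p)+C\bar s.\tag{11}$$

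Finally, $p'$ and $r'-r$ determine $r$, so
$$H(p'\mid p)+H(p)-H(p')=H(p\mid p')\le H(r'-r)+\mathcal H.$$
Substituting (9)–(11), the terms $2j$ cancel and
$$\mathcal H\ge\bar s\,(h\ell-16\ln L-C).$$
Since $\ell=\Theta(L)$, we can fix $L$ so that the bracket exceeds 1. Then (7) and (8) give $\mathcal H\ge cn$ for a constant $c>0$, which proves the lemma. ∎

### 4.2 Reduction to Cell Graphs

LEMMA 3. **Structure of Recoverable Designs.** *Fix $\gamma\in(0,1/3)$, $K=\lceil1/\gamma\rceil$ and $\theta_1\in(0,\theta)$. Suppose a sequence of two-push designs has $\mathcal H=o(n)$. For large $n$, there is a cell graph with at least $(1-3\gamma)n$ edges, at most $m+3\gamma n$ vertices, degrees and cell sizes at most $K$, and $\rho(M_{\theta_1})<1$.*

*Proof.* Take $g$ from Lemma 2. None of the following operations increases $\mathcal H$.

(a) Add two articles and use them to give every user exactly two distinct articles. Split each article into as few pieces of audience at most $K$ as possible. The result is a loopless multigraph with at most $m+2+2n/K\le m+3\gamma n$ vertices.

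(b) Take a maximal edge-disjoint family of closed trails of even length at most $2Kg$. Each alternates with probability at least $2\theta^{2Kg}$. Its two alternating assignments are equally likely and give equal counts. So each trail contributes at least $\theta^{2Kg}$ to $\mathcal H$, and the family has $o(n)$ edges. Delete them.

(c) Cycles of length at most $Kg$ are now odd, and they are vertex-disjoint. Indeed, two such cycles sharing exactly one vertex form an even closed trail of length at most $2Kg$. If they share more vertices, their union contains three internally disjoint paths with the same ends, and hence an even cycle.

Among these cycles, delete one edge from each that is longer than $K$. This costs at most $\gamma n$ edges. Make the others cells, and make every remaining vertex a cell.

A cycle of length at most $g$ in the quotient, including a loop, would extend to a cycle of length at most $Kg$ that uses an outer edge. No such cycle remains. Lemma 2 now applies and deletes at most $\gamma n$ further edges. ∎

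### 4.3 The Lower Bound in Theorem 1

Suppose designs with $m\le\beta n$ have $\mathcal H=o(n)$ along some sequence. Lemmas 1 and 3 give
$$\frac{2(1-3\gamma)}{\beta+3\gamma}\le D_\triangle(\theta_1).$$
Letting $\gamma\to0$ and $\theta_1\to\theta$ shows that $\beta\ge2/D_\triangle(\theta)$. For smaller $\beta$, there is therefore $c_1>0$ with $\mathcal H\ge c_1n$ for all large designs.

We deduce (1) by the standard blowing-up argument. Fix any randomness in the two algorithms. Suppose $\hat p$ makes at most $\delta n$ errors on a set $\mathcal G$ of preference vectors with probability at least $e^{-\delta n}$.

Let $d$ be the Hamming distance from $p$ to $\mathcal G$. The bounded differences inequality [McDiarmid 1989] gives $\Pr(d=0)\le\exp(-2(\mathbb Ed)^2/n)$, so $\mathbb Ed\le n\sqrt{\delta/2}$.

Let $q\in\mathcal G$ be nearest to $p$. From $r$, $q-p$ and $q-\hat p(Aq)$, we can compute $Aq$, then $q$, then $p$. By (4), $\mathcal H=O(\sqrt\delta\ln(1/\delta))\,n$. This is a contradiction for small $\delta$. ∎

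## 5. PROOF OF ACHIEVABILITY

### 5.1 When Cell Message Passing Stops

Call a cycle of the quotient *open* if its arcs, listed once in order from some starting arc, form an open route.

LEMMA 4. **Stopping Condition.** *If cell message passing leaves a user unresolved, the quotient has an open cycle.*

*Proof.* The incidence matrix of an odd cycle is invertible, so some outer edge is unresolved. Let $e$ be an unresolved arc. The cell at its head admits an assignment that differs from $p$ on $e$.

Consider the users on which this assignment differs from $p$. At each vertex of the cell, equally many of them have preference 0 and preference 1, so we can pair the two kinds. Following the pairs from $e$ gives an alternating trail through inner edges to another outer edge $f$, which is also unresolved.

The inner part of this trail is a link, possibly a full cycle in the reverse direction. Reversing an odd cycle preserves alternation. Hence $(e,f)$ is open. We continue from $f$ until a cell repeats. ∎

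In the random constructions below, we remove every outer edge on a quotient cycle of length at most $\ln\ln n$, including loops. The users on these edges get private articles, as do the $O(1)$ users left over by rounding.

In each construction, the expected number of cycles of length $k$ will be at most $C^k$, so this adds $o(n)$ articles in expectation. We will also bound the expected number of open cycles of length $k$ by a summable sequence that does not depend on $n$. Lemma 4 then gives success with probability tending to 1, and Markov's inequality supplies fixed designs with both properties.

### 5.2 Triangle Designs

Fix a real $x\ge1$ and take an even number $N$ of disjoint triangles. Give each vertex $\lfloor x\rfloor$ or $\lceil x\rceil$ half-edges. Do so in such a way that each triangle has $\lfloor3x\rfloor$ or $\lceil3x\rceil$ of them, and the total $R=3Nx+O(1)$ is even. Match the half-edges uniformly at random to form the outer edges. The ratio tends to $2/(2+x)$.

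For each triangle, sum $\theta T(u,v)$ over the ordered pairs of distinct half-edges, where $u,v$ are their vertices. Let $\bar w$ be the average of these sums over the triangles.

A cycle of length $k$ is specified by $k$ distinct triangles in order, with an ordered pair of half-edges in each. It is present with probability $\prod_{i<k}(R-1-2i)^{-1}$. Maclaurin's inequality says that the average product of $k-1$ distinct members of a nonnegative list is at most the $(k-1)$th power of its mean. Together with (2), it bounds the expected number of open cycles of length $k$ by
$$C\bar w^{k-1}\prod_{i=0}^{k-1}\frac{N-i}{R-1-2i}\le C\left(\frac{N\bar w}{R-1}\right)^{k-1}.\tag{12}$$
Here we used $R-1\ge2N$. The same count without weights gives at most $C^k$ cycles. So it suffices that $\lambda:=\lim N\bar w/R<1$.

Put $t'=\theta+\theta^2$, so that $\sigma=t+2t'$ and $t>t'$. For a triangle with $k_1,k_2,k_3$ half-edges, the sum defined above equals
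$$\theta\Big[(t-t')\sum k_u^2+t'\Big(\sum k_u\Big)^2-t\sum k_u\Big].$$
Let $v_1,v_2\le1/4$ be the limiting variances of the number of half-edges per vertex and per triangle. Averaging gives
$$\lambda=\theta\left(\sigma x-t+\frac Vx\right),\qquad V=(t-t')v_1+\frac{t'v_2}{3}.$$
Put $x^*=D_\triangle(\theta)-2\ge25/21$. The condition $\lambda<1$ becomes
$$\sigma x(x^*-x)>V.\tag{13}$$
We check it in three cases.

* **$x<x^*$ is an integer.** Then $V=0$. Taking $x=D-2$ proves Theorem 3(i). Theorem 3(ii) follows from Section 4.3.

* **$x^*$ is an integer and $x=x^*-\delta$ with $0<\delta<1/3$.** Then $v_1\le\delta$ and $v_2\le3\delta$, so $V\le t\delta<\sigma x\delta$. Letting $\delta\to0$ proves the equality in Theorem 1.

* **$x=x^*-\theta(1-\theta)/4$.** Then $x>1$. Using $(1-\theta)^2\sigma\le1$,
$$4\sigma x(x^*-x)\ge1-\tfrac54\theta^2>1+\theta^3-\tfrac23(\theta+\theta^2)\ge4V.$$
The middle inequality is equivalent to $\theta^2+7\theta/12<2/3$, which holds for $\theta\le1/2$.

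This completes the proofs of Theorems 1 and 3. ∎

### 5.3 Proof of Theorem 2

Choose $\beta_1$ with $\beta_2^*<\beta_1<\beta$. By Fano's inequality, there are designs with $m\le\beta_1n$ and $\mathcal H=o(n)$. Apply Lemma 3 with a small $\gamma$ and with $\theta_1$ defined by $(\theta_1/\theta)^{K+1}=1-\gamma$. Fix one resulting cell graph $G_0$. It satisfies $(1-\gamma)M_\theta\le M_{\theta_1}$ entrywise, and $\rho(M_{\theta_1})<1$.

Take $N$ copies of each cell of $G_0$. Replace each outer edge by an independent uniform matching between the copies of its ends. Then remove each new outer edge independently with probability $\gamma$, giving its user a private article. The limiting ratio is at most
$$\frac{\beta_1+3\gamma}{1-3\gamma}+\gamma,$$
which is below $\beta$ for small $\gamma$.

A cycle in the new quotient projects to a cyclically non-backtracking closed walk in the quotient of $G_0$. Suppose this walk visits cell $c$ exactly $k_c\le N$ times and uses edge $e$ exactly $k_e$ times. Write $(N)_k$ for the falling factorial. Before removals, the expected number of cycles over this walk is at most
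$$\prod_c(N)_{k_c}\Big/\prod_e(N)_{k_e}.$$

We claim this is at most 1. For $e$ incident with $c$ we have $k_e\le k_c$, and $\sum_{e\ni c}k_e=2k_c$. The sequence $\ln(N)_k$ is concave in $k$ and vanishes at 0, so
$$\sum_{e\ni c}\ln(N)_{k_e}\ge2\ln(N)_{k_c}.$$
Summing over $c$ proves the claim.

Thus there are at most $C^k$ cycles of length $k$ in expectation. By (2), the expected number that are open and survive the removals is at most $\mathbf1^{\mathsf T}M_{\theta_1}^{k-1}\mathbf1$, which is summable in $k$. ∎

## 6. PROOF OF THEOREM 4

(i) Suppose $\mathcal H=o(n)$ along a subsequence, and perform steps (a)–(c) of Lemma 3. At most $2+2n/K$ cycle cells meet a piece of an added article. The others come from edge-disjoint odd closed trails of length at most $K$ in the original design. Each such trail contains an odd cycle, so there are $o(n)$ of them.

Delete one edge from every cycle cell, at a cost of at most $3\gamma n$ edges. We may now take all cells to be single vertices. Apply Lemma 2 and the second part of Lemma 1, and let $\gamma\to0$ and $\theta_1\to\theta$. This contradicts $\limsup m/n<2/D_0(\theta)$. So $\mathcal H=\Omega(n)$, and (1) follows as in Section 4.3.

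(ii) Let $U$ be the expected number of unpinned users. It has the same monotonicity and superadditivity properties as $\mathcal H$. Also $\mathcal H\le U\ln2$, because $r$ determines the pinned users and their values. Suppose $U=o(n)$ along a subsequence.

In step (b), use a maximal disjoint family of sets of at most $2Kg$ users whose columns of $A$ are linearly dependent. Even closed trails are such sets. Let $v\neq0$ be a kernel vector on one set. With probability at least $\min(\epsilon,1-\epsilon)^{2Kg}$, we have $p_i=0$ wherever $v_i>0$ and $p_i=1$ wherever $v_i<0$. Then $p+\eta v$ is feasible for small $\eta>0$, so some user of the set is unpinned. The family therefore has $o(n)$ edges.

After deleting it, no connected subgraph with at most $2Kg$ edges has more edges than vertices. Perform step (c), and set aside the components with fewer than $K$ edges. Their average degree is at most $2<D_0$.

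Each remaining cycle cell lies in a connected subgraph with $K$ edges. These subgraphs are disjoint, since two that met would together have more edges than vertices. So at most $\gamma n$ cycle cells remain. Delete one edge from each and conclude as in (i).

For the last statement, repeat Section 5.2 with single-vertex cells that have $D$ half-edges each. The bound (12) holds with $\lambda=\theta(D-1)<1$. A single vertex resolves users only when its residual count is zero or equals its number of unresolved users. Both deductions are valid over $[0,1]$, so every resolved user is pinned. ∎
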